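\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\title{\bf Self-Generated Information in a Stackelberg Game of Backward Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:} We study a Stackelberg game of backward stochastic differential equations (BSDEs) in which the follower sees a Brownian motion $W$ and a noisy observation, with gain $h$, of the backward state. He may use any square-integrable control process adapted to the observation that this process itself produces. Suppose that the terminal value and the leader's control depend on $W$ only. Can he still learn about a second, hidden Brownian motion? For deterministic Lipschitz generators he cannot, provided that the $L^p$ norms $\psi(p)$ of the data and controls satisfy $\int^\infty\psi(p)^{-2}dp=\infty$. This condition is sharp for every linear system on which his control acts: with heavier tails, a control can generate the information to which it is adapted. For linear generators free of the martingale integrands, the supremum of the information per unit control energy is $h^2\gamma^2/2$, where $\gamma$ is the Hankel norm of the system. In the uniformly convex linear-quadratic (LQ) game with an arbitrary terminal value, both players' values converge to their complete information values as $h\to\infty$. In a pension fund problem with $W$-measurable data and a nonzero shortfall, self-generated information strictly lowers the follower's value for every $h>0$, and we find the logarithmic asymptotics of the saving as $h\to0$.

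\section{Introduction}

In a Stackelberg game the players move in order. The leader commits to a strategy, the follower answers as well as his information allows, and the leader optimizes with that answer in mind. Yong \cite{Yong} treated the stochastic LQ version with a forward state. When the players must meet a prescribed random target, the state is instead the solution of a BSDE in the sense of Pardoux and Peng \cite{PP}.

Lim and Zhou \cite{LZ} solved the LQ control problem for BSDEs. Controls adapted to a given subfiltration were studied by Huang et al.\ \cite{HWX} and Wang et al.\ \cite{WWY}, and with indefinite weights by Li et al.\ \cite{LYY}. Backward Stackelberg games were studied by Zheng and Shi \cite{ZS1} and, with constraints, by Feng et al.\ \cite{FHH}. Our starting point is Zheng and Shi \cite{ZS2}. In their LQ game the leader knows two Brownian motions $W$ and $\tW$, while the follower knows only $W$. They name noisy observations as an extension to be investigated. Noisy observations appear in Wang et al.\ \cite{WWX} and Zheng and Shi \cite{ZS3}, but what is observed there is not a backward state.

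In the application in \cite{ZS2}, the state is the pension account into which the follower pays. It is natural to let him look at it, and this raises the following question. \emph{If nothing in the data depends on $\tW$, can the follower learn about $\tW$ by watching the state?} For a forward state he cannot. A backward state, however, is a forecast of future controls made with all the leader's information. If the follower is going to act on $\tW$ later, the state shows this now, and that may be how he comes to know it. We determine when this circle can close, what it costs, and what it does to the game.

The closest earlier idea that we know is due to Lubik et al.\ \cite{LMM}. They showed that a linear rational expectations economy in discrete time can have sunspot equilibria when a less informed policymaker reacts to forward-looking variables. Our problem has a finite horizon and a fixed terminal value. Its answer is of a different kind, since Gaussian controls turn out to generate no information at all.

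Call the terminal value and the leader's control \emph{public} if they depend on $W$ only. Our contributions are as follows.

(1) For public data and a deterministic Lipschitz generator, an integral condition on moments rules out any learning about $\tW$ (Theorem \ref{thm:none}). For every linear system on which the follower acts, each moment bound violating the condition allows a control that reveals a hidden event without error (Theorem \ref{thm:sharp}).

(2) For such linear systems with public data, the supremum of the mutual information per unit energy is of order $h^2$. It equals $h^2\gamma^2/2$, with $\gamma$ the Hankel norm, when the generator does not contain the martingale integrands (Theorem \ref{thm:price}).

(3) In the uniformly convex LQ game with arbitrary data, the follower's value is within $O(h^{-1/3})$ of its complete information value, uniformly over $L^2$-bounded sets of leader's controls. Thus the leader cannot keep her advantage by obscuring the state, and her own value converges at rate $O(h^{-1/6})$ (Theorems \ref{thm:follower} and \ref{thm:leader}).

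(4) In the pension fund problem with public data and a nonzero shortfall, every $h>0$ strictly lowers the follower's value, although no bounded control achieves any saving. The saving is $\exp\{-(1+o(1))(\log h)^2/(2\Theta)\}$ as $h\to0$, where $\Theta$ is the integrated squared market price of risk (Theorem \ref{thm:pension}).

As in \cite{ZS2}, strategies are processes. Our results concern self-consistent processes, and do not say that a feedback rule alone selects them; see Remark \ref{rem:select}.

Several ideas in the proofs come from elsewhere. The condition in (1), and the iteration that proves its sufficiency, are modelled on the uniqueness criteria of T\"acklind \cite{Tac} and Grigor'yan \cite{Gri} for the heat equation. Retransmitting decoding errors with growing amplitude is a known device for Gaussian channels with feedback; see Gallager and Nakibo\u glu \cite{GN} and Polyanskiy et al.\ \cite{PPV}. Here there is no separate transmitter, and the signal has to be the forecast of the receiver's own later actions. Result (2) uses the information formula of Kadota et al.\ \cite{KZZ}, the distance formula of Arveson \cite{Arv}, and rare large signals as in Verd\'u \cite{Ver}.

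Section 2 formulates the game. Section 3 treats the general nonlinear system. Section 4 constructs informative controls for linear systems and then considers the follower and the leader in turn. Section 5 deals with the pension fund, and Section 6 concludes.

\section{Problem Formulation}

Fix $T>0$. Let $W,\tW,V$ be independent Brownian motions of dimensions $1,1,n$, and let $\F_t$ be their augmented filtration. We write $\F^W_t$, $\F^{W,V}_t$, and so on, for the augmented filtrations of the indicated processes. The space $L^2_\F$ consists of the progressive processes with $\|v\|^2:=\E\int_0^T|v|^2dt<\infty$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. Matrices carry the Frobenius norm. The letters $c,C$ denote positive constants that may change from line to line.

The state equation is
\begin{equation}\label{state}
-dy=f(t,y,z,\tilde z,v_1,v_2)\,dt-z\,dW-\tilde z\,d\tW-\kappa\,dV,\qquad y(T)=\xi,
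\end{equation}
where $\xi\in L^2(\F_T;\R^n)$. The controls $v_1,v_2\in L^2_\F$ of the follower and the leader take values in $\R^{k_1}$ and $\R^{k_2}$. We assume the following throughout.

\medskip
{\bf(A1)} {\it The function $f$ is deterministic, Borel, and Lipschitz in $(y,z,\tilde z,v_1,v_2)$ uniformly in $t$, and $f(\cdot,0,0,0,0,0)$ is bounded.}
\medskip

Then \eqref{state} has a unique square-integrable solution $(y,z,\tilde z,\kappa)$ \cite{PP}. The leader knows $\F_t$. The follower sees $W$ and
\begin{equation}\label{obs}
Y(t)=h\int_0^ty(s)\,ds+V(t),
\end{equation}
where $h\ge0$ is a constant. Let $\G_t$ be the usual augmentation of the filtration of $(W,Y)$. It depends on $\xi$ and on both controls.

\begin{definition}\label{def:adm}
A process $v_1\in L^2_\F$ is \emph{admissible}, written $v_1\in\U^h(\xi,v_2)$, if it has a version that is progressive for the filtration $\G_t$ produced by $(\xi,v_1,v_2)$. It is \emph{uninformative} if moreover $\G_t=\F_t^{W,V}$ for all $t$. The data $(\xi,v_2)$ are \emph{public} if $\xi$ is $\F^W_T$-measurable and $v_2$ is $\F_t^W$-progressive.
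\end{definition}

Every $\F^W_t$-progressive control in $L^2_\F$ is admissible. For $h=0$ we have $\G_t=\F^{W,V}_t$, which is the information structure of \cite{ZS2} with $(W,V)$ as the observed Brownian motion.

Let $J_1,J_2\ge0$ be the cost functionals, to be specified in Section 4. The follower's value is
\[
J_1^h(v_2)=\inf\big\{J_1(v_1,v_2):v_1\in\U^h(\xi,v_2)\big\}.
\]
We do not assume that it is attained. Let $\mathcal R^h_\delta(v_2)$ be the set of admissible $v_1$ with $J_1(v_1,v_2)\le J_1^h(v_2)+\delta$. The leader's upper and lower values are
\[
\overline J{}_2^h=\inf_{v_2\in L^2_\F}\lim_{\delta\downarrow0}\sup_{v_1\in\mathcal R^h_\delta(v_2)}J_2(v_1,v_2),\qquad
\underline J{}_2^h=\inf_{v_2\in L^2_\F}\lim_{\delta\downarrow0}\inf_{v_1\in\mathcal R^h_\delta(v_2)}J_2(v_1,v_2).
\]

\begin{remark}\label{rem:select}
Definition \ref{def:adm} is not circular: the process $v_1$ determines $Y$, and one then checks adaptedness. If an admissible control is rewritten as a feedback rule in $(W,Y)$, however, the closed-loop equation may have other solutions. For the rules constructed below it has one for each possible message. Informative controls are therefore self-fulfilling, like sunspot equilibria, and $J_1^h$ is the best cost over all self-consistent processes.
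\end{remark}

\section{The General Problem}

We first show that controls with light tails reveal nothing. Put
\[
\Xi=1+|\xi|+\Big(\int_0^T\big(|v_1|^2+|v_2|^2\big)dt\Big)^{1/2}.
\]

\begin{theorem}\label{thm:none}
Let {\bf(A1)} hold, let $h>0$, let the data be public, and let $v_1$ be admissible. If
\begin{equation}\label{tack}
\int_1^\infty\frac{dp}{\|\Xi\|_p^2}=\infty,
\end{equation}
then $y$ is $\G_t$-adapted and $v_1$ is uninformative.
\end{theorem}

The proof uses two known results. A hat denotes optional projection on $\G_t$.

\begin{lemma}[Fujisaki, Kallianpur and Kunita \cite{FKK}]\label{lem:fkk}
Let $\nu(t)=Y(t)-h\int_0^t\hat y\,ds$. Then $(W,\nu)$ is a $\G_t$-Brownian motion, and every square-integrable $\G_t$-martingale is a constant plus a stochastic integral with respect to $(W,\nu)$.
\end{lemma}

\begin{lemma}[Garsia and Neveu, see {\cite[Chapter VI]{DM}}]\label{lem:gar}
Let $\Sigma$ be a continuous, increasing, $\G_t$-adapted process with $\Sigma(0)=0$, and let $X\ge0$. If $\E[\Sigma(T)-\Sigma(t)|\G_t]\le\E[X|\G_t]$ for all $t$, then $\|\Sigma(T)\|_p\le p\|X\|_p$ for $p\ge1$.
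\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:none}]
\emph{Step 1: the filtering error.} Write $f(t)$ for the generator along the solution, and let $\check y=y-\hat y$. The standard conditional estimate for Lipschitz BSDEs (see \cite{EPQ}) gives
\begin{equation}\label{apriori}
|y(t)|^2+\E\Big[\int_t^T|f(s)|^2ds\,\Big|\,\F_t\Big]\le C\,\E[\Xi^2|\F_t].
\end{equation}
By \eqref{tack} all moments of $\Xi$ are finite. Doob's inequality in the two filtrations therefore gives $\E\sup_t|\check y(t)|^4<\infty$.

The process $\hat y(t)+\int_0^t\hat f\,ds$ is a square-integrable $\G_t$-martingale. By Lemma \ref{lem:fkk} there are $\G_t$-progressive $\alpha,K$ with
\[
d\hat y=-\hat f\,dt+\alpha\,dW+K\,d\nu,\qquad\hat y(T)=\xi.
\]
Since $d\nu=dV+h\check y\,dt$, we obtain
\begin{equation}\label{error}
d\check y=-(f-\hat f+hK\check y)\,dt+(z-\alpha)\,dW+\tilde z\,d\tW+(\kappa-K)\,dV,\qquad\check y(T)=0.
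\end{equation}
Let $\Sigma(t)=\int_0^t|K|^2ds$. The It\^o isometry and \eqref{apriori} give
\[
\E[\Sigma(T)-\Sigma(t)|\G_t]\le\E\Big[\Big|\xi+\int_t^T\hat f\,ds\Big|^2\Big|\,\G_t\Big]\le C_*\E[\Xi^2|\G_t].
\]
Hence $\|\Sigma(T)\|_p\le C_*p\|\Xi\|_{2p}^2$ by Lemma \ref{lem:gar}, with $C_*$ independent of $p$.

\emph{Step 2: a short time estimate.} Let $\phi(t)=\E|\check y(t)|^2$, and let $L$ be a Lipschitz constant of $f$. Fix $s\le t$ and $p\ge1$, and set
\[
\Lambda(r)=\exp\int_s^r\big(2L+2L^2+2h|K|\big)dr',\qquad
\rho=t\wedge\inf\Big\{r\ge s:\int_s^r2h|K|\,dr'\ge p\Big\}.
\]
On $[s,\rho]$ we have $\Lambda\le Ce^p$. Apply It\^o's formula to $\Lambda|\check y|^2$ on this interval, using \eqref{error}, and take expectations. Both $\Lambda$ and $\rho$ are determined by the filtration $\G_t$, and $\E[\check y(r)|\G_r]=0$. In the term containing $\langle\check y,\hat f\rangle$ we may therefore replace $\hat f$ by the $\G_t$-progressive process $f^0=f(\cdot,\hat y,\alpha,0,v_1,v_2)$. Now
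\[
2|\langle\check y,f-f^0\rangle|\le(2L+2L^2)|\check y|^2+|z-\alpha|^2+|\tilde z|^2,
\]
so the resulting drift is nonnegative. Thus
\[
\phi(s)\le\E\big[\Lambda(\rho)|\check y(\rho)|^2\big]\le Ce^p\big(\phi(t)+\PP(\rho<t)^{1/2}\big).
\]
On $\{\rho<t\}$ we have $p^2\le4h^2(t-s)\Sigma(T)$. Markov's inequality gives $\PP(\rho<t)\le e^{-12p}$ whenever
\[
t-s\le\Delta(p):=\frac{e^{-12}\,p}{4h^2C_*\|\Xi\|_{2p}^2}.
\]
Consequently, for all sufficiently large $p$,
\begin{equation}\label{step}
\phi(s)\le e^{2p}\big(\phi(t)+e^{-6p}\big)\qquad\text{if }0\le t-s\le\Delta(p).
\end{equation}

\emph{Step 3: iteration.} Since $\|\Xi\|_p$ is nondecreasing in $p$, \eqref{tack} implies $\sum_k\Delta(2^k)=\infty$. Given $s$ and a large integer $i$, we can therefore choose $s=s_i\le s_{i+1}\le\dots\le s_j=T$ with $s_{k+1}-s_k\le\Delta(2^k)$. We claim that $\phi(s_k)\le e^{-3\cdot2^k}$. This holds for $k=j$ because $\phi(T)=0$. If it holds for $k+1$, then \eqref{step} with $p=2^k$ gives $\phi(s_k)\le2e^{-4p}\le e^{-3p}$. So $\phi(s)\le e^{-3\cdot2^i}$, and letting $i\to\infty$ shows that $\check y\equiv0$.

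\emph{Step 4: the filtration.} We now have $\nu=V$, so $\F_t^{W,V}\subseteq\G_t$. By Lemma \ref{lem:fkk}, each element of $L^2(\G_T)$ is a constant plus a stochastic integral with respect to $(W,V)$. Each square-integrable functional of $\tW$ is a constant plus a stochastic integral with respect to $\tW$. Any two such variables are uncorrelated, so $\G_T$ is independent of $\tW$. For $X\in L^2(\G_t)$ it follows that
\[
X=\E\big[X\,\big|\,\F_t^{W,V}\vee\F_t^{\tW}\big]=\E\big[X\,\big|\,\F_t^{W,V}\big].\qedhere
\]
\end{proof}

\begin{remark}
Condition \eqref{tack} holds if $\|\Xi\|_p^2=O(p\log p)$, and in particular if the data and the control are bounded or Gaussian. If $y$ solved a forward Lipschitz equation driven by $W$ from a deterministic initial value, it would be $\G_t$-adapted automatically. Step 4 would then apply with no moment condition.
\end{remark}

\section{The Linear Quadratic Problem}

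In this section $h>0$,
\[
f=Ay+B_1v_1+B_2v_2+C_1z+C_2\tilde z,
\]
and for $i=1,2$,
\[
J_i=\frac12\E\Big[\int_0^T\big(\langle Q_iy,y\rangle+\langle R_iv_i,v_i\rangle+\langle S_iz,z\rangle+\langle\tilde S_i\tilde z,\tilde z\rangle\big)dt+\langle G_iy(0),y(0)\rangle\Big].
\]

{\bf(L1)} {\it $A,B_1,B_2,C_1,C_2$ are bounded, measurable, deterministic matrix functions, and $B_1$ is not zero almost everywhere.}

{\bf(L2)} {\it The weights are bounded, measurable, deterministic, symmetric and positive semidefinite, and $R_1,R_2$ are uniformly positive definite.}

\medskip
Public data contribute an $\F_t^W$-adapted summand to the state, which the follower can subtract from his observation. So for public data, $\G_t$ and the admissible set are the same as for \emph{zero data} $\xi=0$, $v_2=0$. We call this set $\U_0^h$. For the same reason, $\U_0^h$ is invariant under adding $\F_t^W$-progressive controls.

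\subsection{Self-generated information and its price}

For $u\in L^2(0,T;\R^{k_1})$, let $g=\mathcal Lu$ solve
\[
-\dot g=Ag+B_1u,\qquad g(T)=0.
\]
A \emph{carrier} is a deterministic pair $(\tau,u)$ with $0<\tau<T$, $u=0$ on $[0,\tau)$ and $g(\tau)\ne0$. Carriers exist by {\bf(L1)}. Fix one. On $[0,\tau]$ the function $g$ does not vanish, and $a=g/|g|^2$ is Lipschitz. Put $\bar a=\max_{[0,\tau]}|a|$.

A payment proportional to $u$ is made after $\tau$ but is visible before $\tau$. The first lemma lets us choose when it becomes visible.

\begin{lemma}\label{lem:sign}
Let $0\le s<s'\le\tau$, and let $d\Psi=\Psi(A\,dt+C_1dW)$, $\Psi(s)=\mathrm{Id}$. There is a random sign $\varepsilon\in\{-1,1\}$, determined by the increments of $W$ on $[s,s']$, such that
\begin{equation}\label{sign}
\E\varepsilon=0,\qquad\E[\varepsilon\Psi(s')]=0.
\end{equation}
For every real $X\in L^2(\F_s)$, the state of the control $X\varepsilon u$ with zero data is $0$ on $[0,s]$ and $X\varepsilon g$ on $[s',T]$.
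\end{lemma}

\begin{proof}
Lyapunov's convexity theorem says that a nonatomic finite-dimensional vector measure has convex range. Apply it to $H\mapsto\E[\one_H(1,\Psi(s'))]$ on the $\sigma$-field of the increments. It gives an event $H$ carrying half of the total mass, and $\varepsilon=2\one_H-1$ satisfies \eqref{sign}.

On $[s,s']$ solve $-dy=(Ay+C_1z)dt-z\,dW$ with $y(s')=\varepsilon g(s')$. Then $\Psi y$ is a martingale, so $y(s)=0$. Extend $y$ by $0$ on $[0,s]$ and by $\varepsilon g$ on $[s',T]$. This is the state of $\varepsilon u$. It is independent of $\F_s$, so multiplying by $X$ gives the square-integrable solution for $X\varepsilon u$.
\end{proof}

We call $\varepsilon$ the sign of $[s,s']$. We now describe a code. It is built from:
\begin{itemize}
\item an interval $I\subseteq[0,\tau]$, called the window;
\item an integer-valued message $\mu$, measurable with respect to $\F_{\min I}$;
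\item a reference state $y^\circ$, that is, a solution of \eqref{state} for some data and controls, with observation $Y^\circ=h\int_0^\cdot y^\circ ds+V$;
\item lengths $\ell_k>0$ with $3\sum_{k\ge0}\ell_k=|I|$, and amplitudes $0<d_0\le d_1\le\cdots$.
\end{itemize}
Cut $I$ into consecutive intervals $I_0,I_1,\dots$ of lengths $3\ell_k$, and cut $I_k$ into consecutive thirds $I_k^-,I_k^0,I_k^+$. Let $\varepsilon_k$ be the sign of $I_k^0$. Write $[x]=\lfloor x+\frac12\rfloor$ and
\[
D_kY=\frac1{h\ell_k}\Big(\int_{I_k^+}\langle a,dY\rangle-\int_{I_k^-}\langle a,dY\rangle\Big).
\]
Define
\begin{equation}\label{code}
\eta_k=D_kY^\circ,\qquad m_0=\mu,\qquad m_{k+1}=[\eta_k/d_k],\qquad\zeta=\sum_{k\ge0}d_k\varepsilon_km_k.
\end{equation}
Thus stage $k+1$ transmits the decoding error of stage $k$. In the \emph{binary code}, $\mu\in\{0,1\}$ and $m_{k+1}\in\{0,1\}$ is instead the parity of $[\eta_k/d_k]$.

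\begin{lemma}\label{lem:code}
For either code, suppose that $\sum_kd_k^2\E m_k^2<\infty$. Then this sum equals $\E\zeta^2$. The state $y^\zeta$ of the control $\zeta u$ with zero data is $0$ before $I$ and $\zeta g$ after $I$. If, for some real random variable $X$,
\[
dY=h(y^\circ+y^\zeta+Xg)\,dt+dV\quad\text{on }I,
\]
then $\mu$ and $\zeta$ are almost surely measurable functions of the increments of $(W,Y)$ on $I$.
\end{lemma}

\begin{proof}
The variable $m_k$ is $\F_{\min I_k}$-measurable, and $\varepsilon_k$ is centered and independent of that $\sigma$-field. So the terms of $\zeta$ are martingale differences, which gives the formula for $\E\zeta^2$. By linearity and $L^2$-stability of \eqref{state}, $y^\zeta$ is the sum of the states given by Lemma \ref{lem:sign}. This gives its values before and after $I$, and also
\[
y^\zeta=g\sum_{i<k}d_i\varepsilon_im_i\ \text{ on }I_k^-,\qquad y^\zeta=g\sum_{i\le k}d_i\varepsilon_im_i\ \text{ on }I_k^+.
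\]
Since $\langle a,g\rangle=1$, we get $D_kY=\eta_k+d_k\varepsilon_km_k$. The observable integers $r_k=[D_kY/d_k]$ therefore satisfy
\[
r_k=m_{k+1}+\varepsilon_km_k.
\]
As $\sum_k\E m_k^2<\infty$, almost surely $m_k=0$ for all large $k$. Solving backwards gives the finite sums
\[
m_k=\sum_{i\ge k}(-1)^{i-k}\varepsilon_k\cdots\varepsilon_i\,r_i.
\]
For the binary code, read the last two displays in $\mathbb Z/2\mathbb Z$. In both cases all $m_k$ are determined, and hence so are $\mu$ and $\zeta$.
\end{proof}

To estimate the cost, write $\eta_k=\eta_k'+\eta_k''$ with $\eta_k''=D_kV$, and put $w^\circ=\langle a,y^\circ\rangle$. Then $|\eta_k'|\le\osc_{I_k}w^\circ$, and $\eta_k''$ is centered Gaussian with variance at most $2\bar a^2/(h^2\ell_k)$. In particular, if $w^\circ$ is constant in time on $I$, then
\begin{equation}\label{tail}
\PP(m_{k+1}\ne0)\le\PP(|\eta_k''|\ge d_k/2)\le\exp\Big(-\frac{h^2d_k^2\ell_k}{16\bar a^2}\Big).
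\end{equation}
For an It\^o process $X$ with drift $b$ and diffusion coefficient $\sigma$, define the measure $\mathfrak m_X(I)=\E\int_I(|b|^2+|\sigma|^2)dt$. Doob's inequality gives $\E(\osc_IX)^2\le C\mathfrak m_X(I)$.

\begin{lemma}\label{lem:cost}
The parameters can be chosen so that the following bounds hold, with $C$ depending only on $T$.

{\rm(a)} If $\mu\in\{0,1\}$, $\PP(\mu=1)\le\pi$ with $0<\pi\le1/2$, and $w^\circ$ is constant in time on $I$, then the binary code satisfies
\[
\sum_kd_k^2\E m_k^2\le\frac{C\bar a^2}{h^2|I|}\,\pi\log\frac1\pi.
\]

{\rm(b)} In general, the code \eqref{code} satisfies
\[
\sum_kd_k^2\E m_k^2\le\frac{C\bar a^2}{h^2|I|}\,(1+\E\mu^2)+C\mathfrak m_{w^\circ}(I).
\]
\end{lemma}

\begin{proof}
Take $\ell_k=2^{-k}|I|/6$ and $d_k=2^kd_0$.

(a) Let $d_0^2=96\bar a^2\log(1/\pi)/(h^2|I|)$. Then \eqref{tail} gives $\PP(m_{k+1}=1)\le\pi^{2^k}$, and $\sum_k4^{k+1}\pi^{2^k}\le C\pi$.

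(b) Let $d_0^2=\bar a^2/(h^2|I|)$. Since $|[x]|\le2|x|\one_{\{|x|\ge1/2\}}$,
\[
d_{k+1}^2m_{k+1}^2\le16\eta_k^2\one_{\{|\eta_k|\ge d_k/2\}}\le64|\eta_k'|^2+64|\eta_k''|^2\one_{\{|\eta_k''|\ge d_k/4\}}.
\]
For the second inequality, distinguish which of $|\eta_k'|$ and $|\eta_k''|$ is larger. The expectations of the first terms on the right sum to at most $C\mathfrak m_{w^\circ}(I)$. The variance of $\eta_k''$ is at most $12\cdot2^{-k}d_k^2$, so the second term has expectation at most $Cd_k^{-4}\E|\eta_k''|^6\le C2^{-k}d_0^2$. Summing over $k$ and adding $d_0^2\E\mu^2$ proves (b).
\end{proof}

We can now show that \eqref{tack} is the exact threshold.

\begin{theorem}\label{thm:sharp}
Let {\bf(L1)} hold and let the data be public. Let $(\tau,u)$ be a carrier and $H\in\F_s$, where $s<\tau$. If $\psi:[1,\infty)\to(0,\infty)$ is nondecreasing and $\int_1^\infty\psi(p)^{-2}dp<\infty$, then for every $h>0$ there are $v_1\in\U_0^h$ and $C<\infty$ such that
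\[
H\in\G_\tau,\qquad\Big\|\Big(\int_0^T|v_1|^2dt\Big)^{1/2}\Big\|_p\le C\psi(p)\quad\text{for all }p\ge1.
\]
In particular, $H$ may be any event determined by $\tW$ on $[0,s]$.
\end{theorem}

\begin{proof}
We may take zero data. The numbers $b_k=2^k/\psi(2^k)^2$, $k\ge0$, are summable. So are
\[
\tilde b_k=\sum_{i\ge0}2^{-|k-i|/2}b_i\ge b_k,
\]
and $2^{-1/2}\le\tilde b_{k+1}/\tilde b_k\le2^{1/2}$. Use the binary code with $I=[s,\tau]$, $\mu=\one_H$ and $y^\circ=0$. Take $\ell_k$ proportional to $\tilde b_k$ and $d_k^2=16\bar a^22^k/(h^2\ell_k)$. Then, by \eqref{tail},
\[
d_k\le C\psi(2^k),\qquad2^{1/4}\le d_{k+1}/d_k\le2^{3/4},\qquad\PP(m_{k+1}=1)\le e^{-2^k}.
\]
Lemma \ref{lem:code} applies to $v_1=\zeta u$ and shows that $H$ and $\zeta$ are $\G_\tau$-measurable. Since $u$ vanishes before $\tau$, $v_1$ is admissible. For $2^j\le p<2^{j+1}$,
\[
\|\zeta\|_p\le\sum_{k\le j}d_k+\sum_{k\ge j}d_{k+1}e^{-2^{k-j-1}}\le Cd_j\le C\psi(p).\qedhere
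\]
\end{proof}

Next we ask how much information a unit of energy can produce. For $v_1\in\U_0^h$, let $\mathcal I(v_1)$ be the mutual information, in nats, between the paths $\tW$ and $(W,Y)$. Let $\mathsf P_\tau$ be multiplication by $\one_{[0,\tau]}$. The Hankel norm of the system is
\[
\gamma=\sup_{0<\tau<T}\big\|\mathsf P_\tau\mathcal L(\mathrm{Id}-\mathsf P_\tau)\big\|_{L^2\to L^2}>0.
\]

\begin{theorem}\label{thm:price}
Let {\bf(L1)} hold and let the data be public. There is a constant $C$ such that for all $h>0$,
\begin{equation}\label{price}
\frac{h^2\gamma^2}2\le\sup_{0\ne v_1\in\U_0^h}\frac{\mathcal I(v_1)}{\|v_1\|^2}\le Ch^2.
\end{equation}
If $C_1=C_2=0$, the supremum equals $h^2\gamma^2/2$.
\end{theorem}

\begin{proof}
Take zero data.

\emph{Upper bounds.} Suppose that $X$ is an $\F_t$-Brownian motion plus $\int_0^\cdot b\,dt$, where $b\in L^2_\F$. The relative entropy of the law of $X$ with respect to Wiener measure is then $\frac12\|b^X\|^2$, where $b^X$ is the projection of $b$ on the filtration of $X$; see \cite[Chapter 7]{LS} and \cite{KZZ}. Since $\tW$ has Wiener law, the chain rule shows that $\mathcal I(v_1)$ is this entropy for $(\tW,W,Y)$ minus this entropy for $(W,Y)$. Therefore
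\begin{equation}\label{info}
\mathcal I(v_1)\le\frac{h^2}2\big(\|y\|^2-\|\hat y\|^2\big)=\frac{h^2}2\|y-\hat y\|^2.
\end{equation}
As $\|y\|\le C\|v_1\|$, the right inequality in \eqref{price} follows.

Let $C_1=C_2=0$. Then $y(t)=\E[(\mathcal Lv_1)(t)|\F_t]$, with $\mathcal L$ applied pathwise. Call a bounded operator $\mathcal K$ \emph{causal} if $\mathsf P_\tau\mathcal K(\mathrm{Id}-\mathsf P_\tau)=0$ for all $\tau$. For causal $\mathcal K$, the integral $\int_0^t\mathcal Kv_1\,ds$ is a continuous function of $\mathsf P_tv_1$, so $\mathcal Kv_1$ has a $\G_t$-progressive version. Thus
\[
\|y-\hat y\|\le\|y-\mathcal Kv_1\|\le\|(\mathcal L-\mathcal K)v_1\|\le\|\mathcal L-\mathcal K\|_{L^2\to L^2}\|v_1\|.
\]
Arveson's distance formula \cite[Theorem 1.1]{Arv} states that the infimum of $\|\mathcal L-\mathcal K\|_{L^2\to L^2}$ over causal $\mathcal K$ is $\gamma$. (If $n\ne k_1$, pad with zero coordinates.) With \eqref{info} this gives $\mathcal I(v_1)\le\frac12h^2\gamma^2\|v_1\|^2$.

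\emph{Lower bound.} Fix $\delta\in(0,1)$. Choose a carrier with $\|u\|=1$ and times $0<s_0<s_1<s_2<\tau$ such that $\chi:=\int_{s_1}^{s_2}|g|^2dt\ge(1-\delta)\gamma^2$. Let $H\in\F^{\tW}_{s_0}$ have small probability $\pi>0$, and let $\varepsilon$ be the sign of $[s_0,s_1]$. Define $\lambda>0$ by
\[
h^2\lambda^2\chi(1-\delta)^2=2(1+\delta)\log(1/\pi).
\]
Let $y^\circ$ be the state of $v^\circ=\lambda\varepsilon\one_Hu$, so that $y^\circ=\lambda\varepsilon\one_Hg$ after $s_1$. The statistic
\[
Z=\frac{\varepsilon}{h\lambda\chi}\int_{s_1}^{s_2}\langle g,dY^\circ\rangle
\]
is $\one_H$ plus an independent centered Gaussian variable of variance $1/(h^2\lambda^2\chi)$. For $H'=\{Z>1-\delta\}$, the Gaussian tail bound gives
\[
\PP(H\triangle H')\le\pi^{1+\delta}+\pi\cdot\pi^{\delta^2}\le2\pi^{1+\delta^2}.
\]
Send $\mu=\one_{H\triangle H'}$ in the window $[s_2,\tau]$ by Lemma \ref{lem:cost}(a), and put $v_1=v^\circ+\zeta u$. Since $Y=Y^\circ$ on $[0,s_2]$, the follower knows $H'$. By Lemma \ref{lem:code} he knows $\mu$ and $\zeta$ at time $\tau$, and hence also $H$. So $v_1$ is admissible, and $\mathcal I(v_1)\ge\pi\log(1/\pi)$ because $\one_H$ is a function both of $\tW$ and of $(W,Y)$.

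As $\pi\to0$ we have $\E\zeta^2=o(\pi)$, so $\|v_1\|^2=\lambda^2\pi(1+o(1))$. The supremum in \eqref{price} is therefore at least $h^2\gamma^2(1-\delta)^3/(2(1+\delta))$. Let $\delta\to0$.
\end{proof}

For example, if $n=k_1=1$ and $f=v_1$, then $\gamma^2=\max_\tau\tau(T-\tau)=T^2/4$. The infimum of the energy per nat is $8/(hT)^2$.

\subsection{Optimization for the follower}

Now let $\xi$ and $v_2$ be arbitrary, and put $M=1+\E|\xi|^2+\|v_2\|^2$. Under {\bf(L1)} and {\bf(L2)}, $J_1(\cdot,v_2)$ is a continuous, uniformly convex quadratic functional on $L^2_\F$. Its minimizer $\bar v_1=\bar v_1(v_2)$ is the complete information response. Write $J_1^\infty(v_2)$ for the minimum. Then $\|\bar v_1\|^2\le CM$ and
\begin{equation}\label{convex}
c\|v_1-\bar v_1\|^2\le J_1(v_1,v_2)-J_1^\infty(v_2)\le C\|v_1-\bar v_1\|^2,\qquad v_1\in L^2_\F.
\end{equation}
As in \cite{LZ,ZS1}, the first order condition is $\bar v_1=-R_1^{-1}B_1^\top x$, where, along the optimal state,
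\[
dx=(A^\top x+Q_1y)\,dt+(C_1^\top x+S_1z)\,dW+(C_2^\top x+\tilde S_1\tilde z)\,d\tW,\qquad x(0)=G_1y(0).
\]
In particular $x(0)$ is deterministic and
\begin{equation}\label{xbound}
\E\sup_t|x(t)|^2+\mathfrak m_x([0,T])\le CM.
\end{equation}
We use the code to pass a discretization of $x$ to the follower.

\begin{theorem}\label{thm:follower}
Under {\bf(L1)} and {\bf(L2)} there is a constant $C$, independent of $\xi$, $v_2$ and $h\ge1$, such that
\[
0\le J_1^h(v_2)-J_1^\infty(v_2)\le C\big(1+\E|\xi|^2+\|v_2\|^2\big)h^{-1/3}.
\]
\end{theorem}

\begin{proof}
Let $N=\lceil h^{1/3}\rceil$. By \eqref{convex} it suffices to find an admissible $v_1$ with $\|v_1-\bar v_1\|^2\le CM/N$. For bounded $N$ we can take $v_1=0$. So assume $1/N\le\frac12\int_0^T|B_1|^2dt$.

\emph{The carrier.} Choose $\tau$ with $\int_\tau^T|B_1|^2dt=1/N$. Then $c\le\tau<T$. On controls supported in $[\tau,T]$, the map $u\mapsto g(\tau)$ has rank at most $n$. Its squared Hilbert--Schmidt norm is at least $c/N$, because the fundamental matrix of $A$ has a bounded inverse. Hence there is a carrier with
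\[
|g(\tau)|=1,\qquad\|u\|^2\le CN.
\]
Both $\bar a$ and the Lipschitz constant of $a$ are then bounded independently of $N$.

\emph{The reference control.} Put $t_j=j\tau/N$ and $x_j=N^{-1/2}[N^{1/2}x(t_j)]$, rounding each coordinate. Put $x_{-1}=x_0$. Define
\[
v^\circ=-R_1^{-1}B_1^\top x_{j-1}\ \text{ on }[t_j,t_{j+1}),\quad0\le j<N,\qquad v^\circ=0\ \text{ on }[\tau,T].
\]
On $[t_j,t_{j+1})$ we have $\E|x(t)-x_{j-1}|^2\le C\mathfrak m_x([t_{j-1}\vee0,t_{j+1}])+C/N$. By \eqref{xbound} and the choice of $\tau$,
\[
\|v^\circ-\bar v_1\|^2\le CM/N.
\]
Let $y^\circ$ be the state of $(\xi,v^\circ,v_2)$. The standard BSDE estimate gives $\mathfrak m_{w^\circ}([0,\tau])\le CM$.

\emph{The messages.} For $1\le j<N$, let $\mu_{j1},\dots,\mu_{jn}$ be the coordinates of $N^{1/2}(x_j-x_{j-1})$. They are $\F_{t_j}$-measurable integers, and \eqref{xbound} gives
\[
\sum_{j,i}(1+\E\mu_{ji}^2)\le CNM.
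\]
Cut $[t_j,t_{j+1}]$ into $N^2$ equal pieces and select one of least $\mathfrak m_{w^\circ}$-measure. This choice is deterministic. Cut that piece into $n$ equal windows, one for each $\mu_{ji}$. Every window has length $\tau/(nN^3)$, and their total $\mathfrak m_{w^\circ}$-measure is at most $CM/N^2$.

Let $\zeta_{ji}$ encode $\mu_{ji}$ as in Lemma \ref{lem:cost}(b), always with the reference state $y^\circ$, and let $\zeta=\sum_{j,i}\zeta_{ji}$. The summands are martingale increments over nonoverlapping windows, so they are orthogonal. Since $h\ge(N/2)^3$,
\[
\E\zeta^2\le C\Big(\frac{N^4M}{h^2}+\frac M{N^2}\Big)\le\frac{CM}{N^2}.
\]
Thus $v_1=v^\circ+\zeta u$ satisfies $\|v_1-\bar v_1\|^2\le CM/N$.

\emph{Admissibility.} In the window of $\mu_{ji}$, the state is $y^\circ+y^{\zeta_{ji}}+Xg$, where $X$ is the sum of the codes of the earlier windows. By Lemma \ref{lem:code}, $\mu_{ji}$ and $\zeta_{ji}$ are $\G_{t_{j+1}}$-measurable. As $x_0$ is deterministic, $x_{j-1}$ is $\G_{t_j}$-measurable, and $\zeta$ is $\G_\tau$-measurable. Hence $v_1$ is admissible.
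\end{proof}

\subsection{Optimization for the leader}

The leader may let her control depend on $h$, for instance to obscure the state. The uniformity of Theorem \ref{thm:follower} shows that in the limit she gains nothing by this. Let $J_2^\infty=\inf_{v_2}J_2(\bar v_1(v_2),v_2)$ be her value when both players know $\F_t$.

\begin{theorem}\label{thm:leader}
Under {\bf(L1)} and {\bf(L2)} there is a constant $C$ such that, for all $\xi\in L^2(\F_T;\R^n)$ and $h\ge1$,
\[
\big|\overline J{}_2^h-J_2^\infty\big|+\big|\underline J{}_2^h-J_2^\infty\big|\le C\big(1+\E|\xi|^2\big)h^{-1/6}.
\]
\end{theorem}

\begin{proof}
Let $\delta\le h^{-1/3}$ and $v_1\in\mathcal R_\delta^h(v_2)$. Theorem \ref{thm:follower} and \eqref{convex} give $\|v_1-\bar v_1(v_2)\|^2\le CMh^{-1/3}$. Since $J_2$ is a bounded quadratic form in $(\xi,v_1,v_2)$,
\begin{equation}\label{J2}
|J_2(v_1,v_2)-J_2(\bar v_1(v_2),v_2)|\le CMh^{-1/6}.
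\end{equation}
Consider the three functions of $v_2$ whose infima are $\overline J{}_2^h$, $\underline J{}_2^h$ and $J_2^\infty$. Each is at least $c\|v_2\|^2$, and each is at most $C(1+\E|\xi|^2)$ at $v_2=0$. All three infima may therefore be restricted to one ball, on which $M\le C(1+\E|\xi|^2)$. The result follows from \eqref{J2}.
\end{proof}

\section{Application to the Pension Fund Management Problem}

We take the model of \cite[Section 5]{ZS2}, with benefit outgo and normal cost set to zero as they are there. The fund and the costs are
\[
dF=(rF+\theta_1Z+\theta_2\widetilde Z+v_1+v_2)\,dt+Z\,dW+\widetilde Z\,d\tW+\kappa\,dV,\qquad F(T)=\xi,
\]
\[
J_i=\frac12\E\int_0^Te^{-\beta t}v_i^2\,dt+F(0)^2,\qquad i=1,2.
\]
Here $v_1,v_2$ are the contributions. The interest rate $r$ and the market prices of risk $\theta_1,\theta_2>0$ of the two stocks are bounded and deterministic. The follower sees the first stock and receives the noisy account statement \eqref{obs} with $y=F$. The noise $V$ carries no risk premium.

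Define $\Theta(t)=\int_0^t(\theta_1^2+\theta_2^2)ds$, $\Theta=\Theta(T)$, and $\Gamma=\Gamma_0\mathcal E$, where
\[
\Gamma_0(t)=e^{-\int_0^t(r+\theta_1^2/2)ds-\int_0^t\theta_1dW},\qquad\mathcal E(t)=e^{-\int_0^t\theta_2^2ds/2-\int_0^t\theta_2d\tW}.
\]
It\^o's formula for $\Gamma F$ gives
\[
F(0)=q-\E\int_0^T\Gamma v_1\,dt,\qquad q:=\E[\Gamma(T)\xi]-\E\int_0^T\Gamma v_2\,dt.
\]
The number $q$ is the shortfall left by the leader. Put $k_0=\E\int_0^Te^{\beta t}\Gamma_0^2dt$ and $k_\infty=\E\int_0^Te^{\beta t}\Gamma^2dt$. For $\F_t^{W,V}$-adapted controls, $\Gamma$ may be replaced by $\Gamma_0$ in the integral of $v_1$. Minimizing the quadratic cost gives the optimal control and value for $h=0$,
\[
v^0=2F_0e^{\beta t}\Gamma_0,\qquad F_0=\frac q{1+2k_0},\qquad J_1^0=\frac{q^2}{1+2k_0}.
\]
Likewise $\bar v_1=2qe^{\beta t}\Gamma/(1+2k_\infty)$ and $J_1^\infty=q^2/(1+2k_\infty)$. We omit the argument $v_2$ from the values.

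\begin{theorem}\label{thm:pension}
Let the data be public and let $q\ne0$.

{\rm(i)} For every $h>0$, the infimum of $J_1$ over bounded admissible controls is $J_1^0$.

{\rm(ii)} For every $h>0$, $J_1^\infty<J_1^h<J_1^0$.

{\rm(iii)} $J_1^h\to J_1^\infty$ as $h\to\infty$, and
\[
\lim_{h\downarrow0}\frac{\log(J_1^0-J_1^h)}{(\log h)^2}=-\frac1{2\Theta}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:none}, applied with zero data, bounded elements of $\U_0^h$ are $\F_t^{W,V}$-adapted. They therefore cost at least $J_1^0$. Truncations of $v^0$ approach this cost, which proves (i). The limit as $h\to\infty$ is given by Theorem \ref{thm:follower}.

The admissible controls are exactly $v^0+w$ with $w\in\U_0^h$. Expanding the cost gives $J_1^0-J_1^h=\sup_{w\in\U_0^h}\mathcal D(w)$, where
\begin{equation}\label{gain}
\mathcal D(w)=2F_0\,\E\int_0^T(\Gamma-\Gamma_0)w\,dt-\frac12\E\int_0^Te^{-\beta t}w^2dt-\Big(\E\int_0^T\Gamma w\,dt\Big)^2.
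\end{equation}

\emph{Lower bound on the saving.} Fix $0<s<\tau<T$ and the carrier $u=\one_{[\tau,T]}$. For large $L$, let
\[
H=\{\Gamma(s)\ge L\}\cap\{\mathcal E(s)\ge2\},\qquad\pi=\PP(H).
\]
Both events are increasing in the independent Gaussian variables $\log\Gamma_0(s)$ and $\log\mathcal E(s)$, so they are positively correlated by Harris' inequality. Thus $c\,\PP(\Gamma(s)\ge L)\le\pi\le\PP(\Gamma(s)\ge L)$, and
\begin{equation}\label{pi}
\log\pi\sim-\frac{(\log L)^2}{2\Theta(s)}\qquad(L\to\infty).
\end{equation}
For $\lambda\in\R$, let $y^\circ$ be the state of $\lambda\one_Hu$ with zero data. It equals $\lambda\one_Hg$ after $s$. Send $\one_H$ in the window $[s,\tau]$ by Lemma \ref{lem:cost}(a). By Lemma \ref{lem:code}, $w=(\lambda\one_H+\zeta)u$ belongs to $\U_0^h$, and
\[
\|w\|^2\le C\pi\big(\lambda^2+h^{-2}\log(1/\pi)\big).
\]

In this model the matrix $\Psi$ of Lemma \ref{lem:sign} is the growth factor of $\Gamma_0$ over the interval concerned. So \eqref{sign} and independence of increments give, term by term,
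\[
\E[\Gamma(t)\zeta]=\E[\Gamma_0(t)\zeta]=0\qquad(t\ge\tau).
\]
On $H$ we have $\Gamma(s)-\Gamma_0(s)\ge L/2$, and hence $\E\int_0^T(\Gamma-\Gamma_0)\one_Hu\,dt\ge cL\pi$. Taking $\lambda$ to be a sufficiently small positive multiple of $F_0L$ in \eqref{gain}, we obtain
\[
J_1^0-J_1^h\ge\pi\big(cL^2-Ch^{-2}\log(1/\pi)\big),
\]
with $c,C$ independent of $h$ and $L$. By \eqref{pi} the right side is positive for fixed $h$ and large $L$. This proves $J_1^h<J_1^0$. For $L=h^{-1-\delta}$, with $\delta>0$ fixed and $h$ small, it is at least $\pi$. Therefore
\[
\liminf_{h\downarrow0}\frac{\log(J_1^0-J_1^h)}{(\log h)^2}\ge-\frac{(1+\delta)^2}{2\Theta(s)}.
\]
Let $\delta\downarrow0$ and $s\uparrow T$.

\emph{Upper bound on the saving.} Let $w\in\U_0^h$ and $L>0$, and put
\[
X(t)=\E[\Gamma(t)\wedge L\,|\,\G_T]-\E[\Gamma(t)\wedge L\,|\,\F_T^W].
\]
As $W$ is $\G_T$-measurable, $X(t)$ is the integral of a $[0,L]$-valued function against the difference between the conditional law of $\tW$ given $\G_T$ and Wiener measure. Pinsker's inequality and Theorem \ref{thm:price} give
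\[
\E X(t)^2\le\tfrac12L^2\mathcal I(w)\le CL^2h^2\|w\|^2.
\]
Now $\Gamma_0(t)=\E[\Gamma(t)|\F_T^W]$, and $w$ is $\G_T$-measurable. Splitting $\Gamma=\Gamma\wedge L+(\Gamma-L)^+$ in \eqref{gain} yields
\[
\mathcal D(w)\le CLh\|w\|^2+C\|(\Gamma-L)^+\|\,\|w\|-c\|w\|^2.
\]
For $L=c'/h$ with a small constant $c'>0$, it follows that $J_1^0-J_1^h\le C\|(\Gamma-L)^+\|^2$. For $p\ge2$,
\[
\|(\Gamma-L)^+\|^2\le L^{2-p}\int_0^T\E\Gamma(t)^p\,dt\le TL^{2-p}e^{Cp+p^2\Theta/2}.
\]
With $p=(\log L)/\Theta$ and $h$ small, this is at most $\exp\{-(\log L)^2/(2\Theta)+C\log L\}$. This completes the proof of (iii).

\emph{The complete information value is not reached.} Suppose $J_1^h=J_1^\infty$. By \eqref{convex}, some sequence $v^j\in\U_0^h$ converges to $\bar v_1$ in $L^2_\F$. The mutual information between $\tW$ and $(W,v^j)$ is at most $\mathcal I(v^j)$, which is bounded by Theorem \ref{thm:price}. Mutual information is lower semicontinuous under weak convergence of joint laws, so it is finite between $\tW$ and $(W,\bar v_1)$. But the nonatomic variable $\mathcal E(T)$ is a function of each of these, so their mutual information is infinite. This contradiction completes (ii).
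\end{proof}

\begin{remark}
In partially observed LQ control it is common to require that controls also be adapted to the uncontrolled observation; see \cite{Ben,WWX}. With public data this means adapted to $\F_t^{W,V}$. Theorem \ref{thm:pension} shows that, when the observed state is backward, this convention can change the value for every $h>0$.
\end{remark}

For the leader, who may use any $v_2\in L^2_\F$, let $q_0=\E[\Gamma(T)\xi]$. The follower's optimal response gives $F(0)=q/(1+2k_0)$ when $h=0$, and $F(0)=q/(1+2k_\infty)$ under complete information. Minimizing over $v_2$ and using Theorem \ref{thm:leader}, we find that her value is
\[
\frac{q_0^2}{(1+2k_0)^2+2k_\infty}\ \text{ at }h=0,\qquad\text{and tends to }\ \frac{q_0^2}{(1+2k_\infty)^2+2k_\infty}\ \text{ as }h\to\infty.
\]
Since $k_\infty>k_0$, sufficiently accurate account statements benefit the leader whenever $q_0\ne0$.

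\section{Concluding Remarks}

When the follower observes a backward state, his future control can be the source of his present information. For linear systems with public data we have found the exact moment threshold for this effect, and its exact price when $C_1=C_2=0$. In the uniformly convex LQ game, the effect removes the information asymmetry in the limit of accurate observation.

Several questions are left open. We do not know the constant in Theorem \ref{thm:price} for general $C_1,C_2$, and we do not claim that the exponents $1/3$ and $1/6$ are optimal. We have not shown that optimal responses exist for finite $h>0$. It would also be of interest to find a learning or communication mechanism that selects an informative solution of the closed-loop equation.

\begin{thebibliography}{99}
\bibitem{Arv} W. Arveson, Interpolation problems in nest algebras. \emph{J. Funct. Anal.}, 20, 208--233, 1975.
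\bibitem{Ben} A. Bensoussan, \emph{Stochastic Control of Partially Observable Systems}. Cambridge University Press, 1992.
\bibitem{DM} C. Dellacherie, P.-A. Meyer, \emph{Probabilities and Potential B}. North-Holland, 1982.
\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance. \emph{Math. Finance}, 7, 1--71, 1997.
\bibitem{FHH} X. Feng, Y. Hu, J. Huang, Backward Stackelberg differential game with constraints: a mixed terminal-perturbation and linear-quadratic approach. arXiv:2005.11872.
\bibitem{FKK} M. Fujisaki, G. Kallianpur, H. Kunita, Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.}, 9, 19--40, 1972.
\bibitem{GN} R. G. Gallager, B. Nakibo\u glu, Variations on a theme by Schalkwijk and Kailath. \emph{IEEE Trans. Inform. Theory}, 56, 6--17, 2010.
\bibitem{Gri} A. Grigor'yan, Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. \emph{Bull. Amer. Math. Soc.}, 36, 135--249, 1999.
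\bibitem{HWX} J. Huang, G. Wang, J. Xiong, A maximum principle for partial information backward stochastic control problems with applications. \emph{SIAM J. Control Optim.}, 48, 2106--2117, 2009.
\bibitem{KZZ} T. T. Kadota, M. Zakai, J. Ziv, Mutual information of the white Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory}, 17, 368--371, 1971.
\bibitem{LYY} J. Li, Z. Yu, W. Yue, Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information. arXiv:2507.14992.
\bibitem{LZ} A. E. B. Lim, X. Y. Zhou, Linear-quadratic control of backward stochastic differential equations. \emph{SIAM J. Control Optim.}, 40, 450--474, 2001.
\bibitem{LS} R. S. Liptser, A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{LMM} T. A. Lubik, C. Matthes, E. Mertens, Indeterminacy and imperfect information. Federal Reserve Bank of Richmond Working Paper 19-17, 2019.
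\bibitem{PP} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14, 55--61, 1990.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, S. Verd\'u, Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. \emph{IEEE Trans. Inform. Theory}, 57, 4880--4902, 2011.
\bibitem{Tac} S. T\"acklind, Sur les classes quasianalytiques des solutions des \'equations aux d\'eriv\'ees partielles du type parabolique. \emph{Nova Acta Soc. Sci. Upsal.}, 10, 1--57, 1936.
\bibitem{Ver} S. Verd\'u, On channel capacity per unit cost. \emph{IEEE Trans. Inform. Theory}, 36, 1019--1030, 1990.
\bibitem{WWY} G. Wang, W. Wang, Z. Yan, Linear quadratic control of backward stochastic differential equation with partial information. \emph{Appl. Math. Comput.}, 403, 2021.
\bibitem{WWX} G. Wang, Z. Wu, J. Xiong, A linear-quadratic optimal control problem of forward-backward stochastic differential equations with partial information. \emph{IEEE Trans. Automat. Control}, 60, 2904--2916, 2015.
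\bibitem{Yong} J. Yong, A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.}, 41, 1015--1041, 2002.
\bibitem{ZS1} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with applications. arXiv:1904.08115.
\bibitem{ZS2} Y. Zheng, J. Shi, A Stackelberg game of backward stochastic differential equations with partial information. arXiv:1910.10299.
\bibitem{ZS3} Y. Zheng, J. Shi, Stackelberg stochastic differential game with asymmetric noisy observations. arXiv:2007.05813.
\end{thebibliography}

\end{document}
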